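\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}

\begin{document}
\title{A Short Proof of the Minimax Rate for Network Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Papamichalis and Ruane estimate the weights of several mechanisms in one network by fitting each mechanism on two folds of the dyads and crossing the two fits in the Gram matrix. Their main theorem gives the error rate $1/(n\sqrt\rho)$ for $n$ vertices and edge density $\rho$. We prove it from one spectral-norm bound and conditional second moments, without resolvent series or the Hanson--Wright inequality. The theorem contains a clause on first-stage remainders, which can be read as a hypothesis or as a consequence of the other conditions. With the clause as a hypothesis, we prove the theorem on its whole density range. Without it, we prove the same rate for correctly specified candidates when $n^2\rho^3$ is bounded below, and we show that the rate fails in general, already for Erd\H{o}s--R\'enyi graphs. A modified spectral fit attains the rate on the whole range and needs no such clause.
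\end{abstract}

\section{Introduction}

Communities, latent geometry and unequal degrees usually occur together in a network, and each has its own model. \citet{PR}, cited below as PR, write the edge-probability matrix as a linear combination of the kernels that such models supply, and ask how well one graph determines the coefficients. For known kernels this is a regression problem, with minimax rate $1/(n\sqrt\rho)$. The difficulty is that the kernels must be fitted from the same graph. The main theorem of PR, their Theorem~4, says that a cross-fold estimator still attains this rate whenever $n\rho/\log n\to\infty$. The present paper gives a simpler proof.

\paragraph{The statement and its two readings.}
Condition (C2) of that theorem asks for an eigenvalue gap and adds that the remainders of the linearised fits are therefore negligible. The formal version proved in the supplement of PR, their Theorem~S1, \emph{assumes} that the remainders are negligible. Their main text says that this \emph{follows} for the fits considered. The first reading is true. The second is false in part of the stated range, so no proof can establish it there. We treat both.

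\paragraph{The idea.}
Put
\[
\delta=(n\rho)^{-1/2},\qquad \eps=\frac1{n\sqrt\rho}=\delta\,n^{-1/2}.
\]
A fitted kernel has relative error $\delta$, and the goal is $\eps$. We condition on all fold labels, which makes the folds exactly independent. This shifts their means, but only by a relative $n^{-1/2}$ in operator norm. Consequently the noise of one fold has size at most $n^{-1/2}$ in any direction chosen by the other folds. Its product with another fitting error is then of order $\delta\cdot n^{-1/2}=\eps$. This observation replaces the covariance-operator, entrywise-variance and chaos estimates of PR, together with their eleven-step propagation lemma.

\begin{itemize}[leftmargin=1.4em]
\item \textbf{The minimax rate (Theorem~\ref{thm:main}).} Part (a) is the theorem of PR with the remainder clause as a hypothesis. Its proof is Appendices~\ref{app:noise}--\ref{app:a}. Part (b) removes the clause for correctly specified candidates with $n^2\rho^3$ bounded below.
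\item \textbf{The limits of the estimator (Proposition~\ref{prop:counter}).} Neither of these two restrictions can be dropped.
\item \textbf{The whole range without the clause (Theorem~\ref{thm:sketch}).} After a change of the spectral fit, the same argument gives the rate for all $n\rho/\log n\to\infty$, with or without correct specification.
\end{itemize}

\paragraph{Relation to prior work.}
The estimator and, in expanded form, identity \eqref{eq:iv} are due to PR. We know of no other proof of their theorem. Using one noisy measurement as an instrument for another is classical; for split-sample instruments see \citet{AK} and \citet{CE}. Our only non-elementary input is the norm bound of \citet{BvH}, whose consequence for the adjacency matrix is an assumption in Lemma~S1 of PR.

The first-order expansion of a spectral truncation is standard, and our derivation starts from the argument of \citet{DK}. For recent expansions see \citet{BAC} and \citet{ZL}. The bias of empirical spectral projectors was studied by \citet{KX}. The walk counts and the series for the top eigenvector follow \citet{FK} and \citet{EKYY}. The effect behind Proposition~\ref{prop:counter}(c) is the geometric bias of \citet{LWW}. The modified fit combines three known devices: Nystr\"om sketching \citep[see][]{Nak}, eigenvectors computed on a separate set of edges \citep{CRRY}, and asymmetry as a way to remove eigenvalue bias \citep{CCF}.

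Section~\ref{sec:setup} defines the fits, Section~\ref{sec:est} states the results, and Section~\ref{sec:disc} discusses their scope. The supplement contains the proofs, which use no result of PR.

\section{Network mechanisms and fitting maps}\label{sec:setup}

\subsection{Networks and folds}
The graph has independent edges with probabilities at most $\rho=\rho_n\le1$; latent attributes are conditioned on. Throughout, $A$ and $P$ denote the adjacency and edge-probability matrices \emph{divided by $n\rho$}. The fits below are homogeneous, so this changes neither the estimator nor its target. Thus
\[
0\le P_{ij}\le 1/n,\qquad \operatorname{Var}(A_{ij})\le\eps^2 .
\]
The diagonal of $A$ is zero. As usual in low-rank models, that of $P$ may be filled in with values in $[0,1/n]$.

Each dyad is assigned to fold $a$, $b$ or $2$ with fixed positive probabilities $f_a=f_b=f$ and $f_2$, and is otherwise unused. The labels are independent of each other and of the graph. Let $R^g$ be the symmetric indicator matrix of fold $g$, with zero diagonal, and let $\odot$ be the entrywise product. Set
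\[
\wt A^g=f_g^{-1}R^g\odot A,\qquad E^g=\wt A^g-P,\qquad W=f_2^{-1}R^{2}.
\]
We omit the superscript when only one fold is involved.

\subsection{Agents}
For a symmetric matrix $B$ with eigenvalues $\lambda_1(B)\ge\dots\ge\lambda_n(B)$ and orthonormal eigenvectors $u_j(B)$, put $F_I(B)=\sum_{j\in I}\lambda_j(B)u_j(B)u_j(B)^\top$. Write $(\lambda_j,u_j)$ for the eigenpairs of $P$, and let $I_*=\{j:\lambda_j\ne0\}$ and $r=|I_*|$.

\begin{definition}[Agents]\label{def:agents}
A \emph{spectral agent} is given by a set $I_k\subseteq I_*$. Its kernel is $G_k=F_{I_k}(P)$ and its fit is $\wh G_k=F_{I_k}(\wt A)$. The \emph{degree agent} has kernel $dd^\top/\1^\top d$, where $d_i=\sum_{j\ne i}P_{ij}$. Its fit is the same expression in $\wh d=\wt A\1$.
\end{definition}

The choice $I_k=I_*$ is the rank-$r$ smoother that PR use for the block model and its degree-corrected variant. Adjacency spectral embedding and the eigenvalue bands of their Remark~3 also give spectral agents. The degree agent is Chung--Lu degree matching.

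Split the fitting error as $H_k=\wh G_k-G_k=L_k+Q_k$, with linear part
\begin{equation}\label{eq:L}
L_k=\Pi_kE+E\Pi_k\quad\text{(spectral)},\qquad
L_k=\frac{d(E\1)^\top+(E\1)d^\top}{\1^\top d}\quad\text{(degree)},
\end{equation}
where $\Pi_k=\sum_{j\in I_k}u_ju_j^\top$.

\section{Estimation at the minimax rate}\label{sec:est}

\subsection{Setup and assumptions}
Write $\ip XY=\sum_{i,j}X_{ij}Y_{ij}$. Let $\ip XY_0$ be the same sum over $i\ne j$, and put $\ip XY_W=\ip{W\odot X}{Y}$. There are $s$ agents, with Gram matrix $\Phi_{kl}=\ip{G_k}{G_l}_0$. The least eigenvalue of the corresponding correlation matrix is $\gamma_S$. As in PR, the target $w$ is the vector of projection coefficients:
\[
\Delta=P-\sum_kw_kG_k,\qquad \ip{G_k}{\Delta}_0=0\quad\text{for all }k.
\]
Put $\mu=\ip\Delta\Delta_0^{1/2}\le1$. The candidates are \emph{correctly specified} if $\mu=0$. This is automatic when the rank-$r$ smoother is one of them.

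For a constant $c>0$ we assume the following.
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item $n\rho/\log n\to\infty$.
\item If a spectral agent is present, then $r=O(1)$, and $I_*$ and each $I_k$ are \emph{separated}. A set $I$ is separated if $|\lambda_j-\lambda_m|\ge c$ for all $j\in I$, $m\notin I$.
\item If the degree agent is present, then $\1^\top d\ge cn$.
\item $\gamma_S\ge c$, and $\Phi_{kk}\ge c$ for all $k$.
\end{enumerate}
These are the conditions of PR, as spelled out in their Lemma~S1, or weakenings of them. Their remainder clause is stated separately.
\begin{enumerate}[leftmargin=3em]
\item[(C2$'$)] For all $k,l$ and $g\in\{a,b\}$, each of $\ip{G_k}{Q_l^g}_W$, $\ip{Q_k^a}{Q_l^b}_W$ and $\ip{\Delta}{Q_l^g}_W$ is $O_P(\eps)$.
\end{enumerate}
PR impose these bounds, with $o_P$ in place of $O_P$, through their Assumption~5 and its refinements (A5.Q1), (A5.Q2) and Assumption~S4. Their linear parts differ from \eqref{eq:L} by $O_P(\eps)$ in Frobenius norm, by Lemma~\ref{lem:noise}(c) below. This does not affect (C2$'$).

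\subsection{The estimator: each fit as an instrument for the other}
Let $\sum_{(g,h)}$ run over $(a,b)$ and $(b,a)$. The cross-fold estimator is $\wh w=\wh\Phi^{-1}\wh z$, where
\[
\wh\Phi_{kl}=\tfrac12\sum_{(g,h)}\ip{\wh G_k^g}{\wh G_l^h}_W,\qquad
\wh z_k=\tfrac12\ip{\wh G_k^a+\wh G_k^b}{A}_W .
\]
By definition,
\begin{equation}\label{eq:iv}
[\wh\Phi(\wh w-w)]_k=\tfrac12\sum_{(g,h)}\Bigl\langle\wh G_k^g,\ A-\sum_lw_l\wh G_l^h\Bigr\rangle_W .
\end{equation}
So the error of each fit is only ever tested against the other fit. We shall see that $\wh\Phi=\Phi+o_P(1)$, so the definition of $\wh w$ for nearly singular $\wh\Phi$ is immaterial. Averaging over finitely many fold assignments preserves the upper bounds below. So does projection onto the simplex, when the simplex contains $w$.

\subsection{Result one: the minimax rate}

\begin{theorem}[Rate of the cross-fold estimator]\label{thm:main}
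Assume (C1)--(C4).
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{(With the remainder clause.)} If (C2$'$) holds, then
\begin{equation}\label{eq:rate}
\norm{\wh w-w}=O_P\Bigl(\sqrt{\frac s{\gamma_S}}\,\frac1{n\sqrt\rho}\Bigr).
\end{equation}
Condition (C2$'$) holds automatically if there is no spectral agent.
\item \emph{(Without it.)} For every candidate set,
\[
\norm{\wh w-w}=O_P\Bigl(\frac1{n\sqrt\rho}+\frac1{(n\rho)^2}+\frac\mu{n\rho}\Bigr).
\]
In particular, \eqref{eq:rate} holds for correctly specified candidates whenever $n^2\rho^3$ is bounded away from zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app:main}.
\end{proof}

The bounds hold along every sequence of models satisfying the conditions, so they are uniform over candidate sets. By (C4) the kernels are linearly independent, which forces $s\le r+1$, and $s=1$ if there is no spectral agent. Hence the rate \eqref{eq:rate} is of order $\eps$.

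\begin{remark}[Arbitrary fits]\label{rem:abstract}
Theorem~S1 of PR allows arbitrary fits that satisfy their Assumption~S1. It follows from Step~1 of Appendix~\ref{app:a} alone, as noted there.
\end{remark}

\begin{remark}[The known-design benchmark]
The order $\eps$ cannot be improved even for known kernels. Take a fixed number $s\ge2$ of kernels with edge probabilities in $[c\rho,\rho]$, where $\rho\le1/2$, and two points of the simplex at distance $t\eps$. Their edge probabilities $p_{ij},p'_{ij}$ give a Kullback--Leibler divergence of at most $\sum_{i<j}(p_{ij}-p_{ij}')^2/\{p'_{ij}(1-p'_{ij})\}=O(t^2)$. For a small constant $t$, Pinsker's inequality bounds the total variation by $1/2$. Every estimator then errs by at least $t\eps/2$ with probability at least $1/4$ at one of the two points.
\end{remark}

The next result shows that neither extra term in Theorem~\ref{thm:main}(b) can be deleted.

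\begin{proposition}[The remainder clause does not follow from the gap]\label{prop:counter}
Assume (C1) and $\rho\to0$, and put $\sigma^2=1/(fn\rho)$. Each model below satisfies (C2)--(C4), and \eqref{eq:rate} fails for it.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Let $n^2\rho^3\to0$. For the Erd\H{o}s--R\'enyi graph with density $\rho$ and the rank-one smoother, $w=1$ and $\wh w=1+(2+o_P(1))\sigma^4$.
\item Let $n^2\rho^3\to0$. Take two disjoint Erd\H{o}s--R\'enyi graphs on $n/2$ vertices each, with densities $\rho$ and $\rho/2$. Use the fits $2F_{\{1\}}$ and $2F_{\{2\}}$, so that $w=(\frac12,\frac12)$. After projection onto the simplex, the error is $(-6,6)\sigma^4+o_P(\sigma^4)$.
\item Take two equal blocks, with edge probability $\rho$ inside the first and $\rho/2$ elsewhere. Use the degree agent and the spectral agent $\{1\}$. Then $\norm{\wh w-w}\ge c'\sigma^2$ with probability tending to one, for a constant $c'>0$.
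\end{enumerate}
\end{proposition}
\begin{proof}
Appendix~\ref{app:counter}.
\end{proof}

The step that fails in PR is the projected-remainder bound of their Lemma~S1(a). Before division by $n\rho$, it asserts that $\1^\top Q\1/n=O_P(1/n)$. In model (a) this quantity is $-(2+o_P(1))/(f^2n\rho)$.

\subsection{Result two: the whole density range}
The bias arises because a spectral fit computes its eigenvectors from the noise to which it then applies them. To avoid this, use six folds $0,a,a',b,b',2$ with fixed positive probabilities. Let the columns of the $n\times r$ matrix $V$ span the eigenvectors $u_j(\wt A^0)$, $j\in I_*$. For $g\in\{a,b\}$ put
\[
Y=\wt A^gV,\qquad Y'=\wt A^{g'}V,\qquad K=V^\top Y,\qquad M=K^{-1}Y'^\top Y .
\]
Label the eigenvalues of the $r\times r$ matrix $M$ by $I_*$, in decreasing order of real part. Let $\chi_k(M)$ be the spectral projector for those labelled by $I_k$. With $\sym X=(X+X^\top)/2$, the \emph{sketched fit} of a spectral agent is
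\begin{equation}\label{eq:sketch}
\wh G_k^g=\sym\{Y\chi_k(M)K^{-1}Y'^\top\}.
\end{equation}
The degree fit, the kernels, the target and the formula for $\wh w$ are unchanged.

\begin{theorem}[Sketched fits need no remainder clause]\label{thm:sketch}
Under (C1)--(C4), the cross-fold estimator with the fits \eqref{eq:sketch} satisfies \eqref{eq:rate}. This remains true if any agent's fit and kernel are divided by their respective mean row sums, or a spectral agent's by their respective traces, provided the divisor of the kernel is at least $c$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:sketch}.
\end{proof}

\section{Discussion}\label{sec:disc}
Crossing the folds controls every term that contains a linear part of the fitting error, and second moments are enough to show it. Crossing cannot remove a bias that the two fits share. For the rank-$r$ smoother, the effect of that bias on the weights is $O_P((n\rho)^{-2})$. This is within the minimax rate once the mean degree is of order $n^{1/3}$ or more.

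\paragraph{Limitations.}
(i)~We treat the rate theorem only, not the confidence intervals or the operator test of PR. (ii)~As in their Lemma~S1, spectral agents require $P$ to have exactly bounded rank. (iii)~Theorem~\ref{thm:main} concerns the fits of that lemma, which are not rescaled from the data. Their targets are rigid: if the rank-$r$ smoother is a candidate, then $w$ is a coordinate vector. PR obtain generative weights by rescaling the fits. Rescaled fits are covered conditionally by Remark~\ref{rem:abstract} and, after sketching, by Theorem~\ref{thm:sketch}.

\begin{thebibliography}{99}\small
\bibitem[Angrist and Krueger(1995)]{AK} Angrist, J.~D. and Krueger, A.~B. (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.} 13, 225--235.
\bibitem[Bandeira and van Handel(2016)]{BvH} Bandeira, A.~S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2479--2506.
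\bibitem[Brahma et~al.(2026)]{BAC} Brahma, R., Agterberg, J. and Chen, Y. (2026). Two-sample hypothesis testing for subspace equality in network data. arXiv:2606.06482.
\bibitem[Canen and Enamorado(2026)]{CE} Canen, N. and Enamorado, T. (2026). When predictions become regressors: a split-sample correction for biases in downstream inference. arXiv:2608.02909.
\bibitem[F.~Chen et~al.(2021)]{CRRY} Chen, F., Roch, S., Rohe, K. and Yu, S. (2021). Estimating graph dimension with cross-validated eigenvalues. arXiv:2108.03336.
\bibitem[Y.~Chen et~al.(2021)]{CCF} Chen, Y., Cheng, C. and Fan, J. (2021). Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. \emph{Ann. Statist.} 49, 435--458.
\bibitem[Davis and Kahan(1970)]{DK} Davis, C. and Kahan, W.~M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1--46.
\bibitem[Erd\H{o}s et~al.(2013)]{EKYY} Erd\H{o}s, L., Knowles, A., Yau, H.-T. and Yin, J. (2013). Spectral statistics of Erd\H{o}s--R\'enyi graphs I: local semicircle law. \emph{Ann. Probab.} 41, 2279--2375.
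\bibitem[F\"uredi and Koml\'os(1981)]{FK} F\"uredi, Z. and Koml\'os, J. (1981). The eigenvalues of random symmetric matrices. \emph{Combinatorica} 1, 233--241.
\bibitem[Koltchinskii and Xia(2015)]{KX} Koltchinskii, V. and Xia, D. (2015). Perturbation of linear forms of singular vectors under Gaussian noise. arXiv:1506.02764.
\bibitem[Liu et~al.(2026)]{LWW} Liu, F., Wang, K. and Wang, W. (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.
\bibitem[Nakatsukasa(2020)]{Nak} Nakatsukasa, Y. (2020). Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392.
\bibitem[Papamichalis and Ruane(2026)]{PR} Papamichalis, M. and Ruane, R. (2026). Minimax synthesis of network mechanisms. arXiv:2606.15836.
\bibitem[Zhong and Ling(2026)]{ZL} Zhong, Z.~S. and Ling, S. (2026). High-order perturbation and inference for low-rank models: a unified and deterministic framework. arXiv:2612.36419.
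\end{thebibliography}

\clearpage
\begin{center}{\Large\bfseries Supplementary Material}\end{center}
\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Notation and noise bounds}\label{app:noise}
The norm $\norm\cdot$ is the Euclidean or operator norm. For matrices of bounded rank it is equivalent to the Frobenius and nuclear norms, and a matrix written $O_P(\cdot)$ always has bounded rank. We use $1/n\le\eps\le\delta^2$ and $\eps\le n^{-1/2}\le\delta$ freely.

Call a deterministic symmetric matrix \emph{flat} if its entries are $O(1/n)$. Under (C2), the vectors $u_j=Pu_j/\lambda_j$, $j\in I_*$, have entries $O(n^{-1/2})$. Under (C3), so does $x=d/\sqrt{\1^\top d}$. Hence every $G_k$ is flat. By (C4), $\norm{\Phi^{-1}}=O(1)$, and $w^\top\Phi w\le\norm P_F^2\le1$. So $w$ is bounded and $\Delta$ is flat.

We use the following bound \citep[Corollary~3.12 and Remark~3.13]{BvH}. Let $X$ be a symmetric $n\times n$ matrix with independent centred entries on and above the diagonal. Suppose $|X_{ij}|\le\beta$ and $\max_i\sum_j\E X_{ij}^2\le\nu^2$. Then, for a universal $C$ and all $t\ge0$,
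\[
\Pr\{\norm X\ge C\nu+t\}\le n\exp\{-t^2/(C\beta^2)\}.
\]
In particular $\norm X=O_P(\nu+\beta\sqrt{\log n})$.

A random object is \emph{external} to a fold if it is a function of the fold labels and of the edges outside that fold.

\begin{lemma}[Noise of one fold]\label{lem:noise}
Fix a fold, with mask $R$, probability $f$ and noise $E$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\norm E=O_P(\delta)$, and $\norm{f^{-1}R\odot X-X}=O_P(n^{-1/2})$ for flat $X$.
\item $\norm{XEv}=O_P(n^{-1/2})\norm X_F\norm v$ for an external matrix $X$ with $n$ columns and an external vector $v$.
\item $y^\top Ev=O_P(\eps)\norm y\norm v$ for deterministic $y,v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $E=N+Z$, with $N=f^{-1}R\odot(A-P)$ and $Z=f^{-1}R\odot P-P$. For $N$ we have $\nu=O(\delta)$ and $\beta=O(\delta^2)$, so $\norm N=O_P(\delta)$ by (C1). The off-diagonal part of $f^{-1}R\odot X-X$ has $\nu=O(n^{-1/2})$ and $\beta=O(1/n)$, and the diagonal part has norm $O(1/n)$. Taking $X=P$ bounds $Z$ and completes (a).

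Given the labels and the edges outside the fold, the entries $N_{ij}$, $i<j$, are independent and centred, with variance $O(\eps^2)$. Hence
\begin{equation}\label{eq:var}
\E[\ip XN^2\mid\text{external data}]\le C\eps^2\norm X_F^2\qquad\text{for external }X .
\end{equation}
Applying this to each coordinate of $XNv$ gives $\norm{XNv}=O_P(\eps)\norm X_F\norm v$. Also $\norm{XZv}\le\norm X_F\norm Z\norm v$. This proves (b). For (c), take unit vectors and use \eqref{eq:var} for $y^\top Nv$. The term $y^\top Zv$ has mean $O(1/n)$ and variance $O(n^{-2})$.
\end{proof}

\subsection{First-stage expansions}

\begin{lemma}[Size of the remainder]\label{lem:fit}
For every agent, $L$ and $Q$ have bounded rank, $L=O_P(\delta)$ and $Q=O_P(\delta^2)$. For the degree agent, moreover, $\ip XQ=O_P(\eps)\norm X_F$ for external $X$.
\end{lemma}
\begin{proof}
The ranks and the bound on $L$ are immediate.

\emph{Degree agent.} Put $v=\1/\sqrt{\1^\top d}$, which has bounded norm, and $\xi=Ev$. Then
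\[
\wh d/\sqrt{\1^\top d}=x+\xi+O(1/n),\qquad
\1^\top\wh d/\1^\top d=1+v^\top Ev+O(1/n)=1+O_P(\eps).
\]
So $\wh G=(x+\xi)(x+\xi)^\top+O_P(\eps)$, that is, $Q=\xi\xi^\top+O_P(\eps)$. By Lemma~\ref{lem:noise}(b), $|\xi^\top X\xi|\le\norm\xi\norm{X\xi}=O_P(\delta n^{-1/2})\norm X_F$.

\emph{Spectral agent.} Let $I\subseteq I_*$ be separated. Write $(\wh\lambda_m,\wh u_m)$ for the eigenpairs of $\wt A$, and $\Pi,\wh\Pi$ for the projectors of $P,\wt A$ belonging to $I$. A star refers to $I=I_*$. For all $j,m$,
\begin{equation}\label{eq:overlap}
(\wh\lambda_m-\lambda_j)\,\wh u_m^\top u_j=\wh u_m^\top Eu_j .
\end{equation}
Work on the event $\norm E\le c/2$. If exactly one of $j,m$ lies in $I$, Weyl's inequality gives $|\wh\lambda_m-\lambda_j|\ge c/2$. Summing squares in \eqref{eq:overlap} over the index outside $I$ shows that $\wh\Pi-\Pi=\wh\Pi\Pi^\perp-\wh\Pi^\perp\Pi=O_P(\delta)$.

In particular, $\wh u_m=\Pi_*\wh u_m+O_P(\delta)$ for $m\in I_*$. Since $\Pi_*E\Pi_*=O_P(\eps)$, a second use of \eqref{eq:overlap} gives
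\begin{equation}\label{eq:small}
\wh u_m^\top u_j=O_P(\delta^2)\qquad\text{if $j,m\in I_*$ and exactly one of them lies in $I$.}
\end{equation}
The bulk $B=\wt A-F_{I_*}(\wt A)$ satisfies, again by Weyl's inequality,
\begin{equation}\label{eq:bulk}
\norm B\le\norm E,\qquad B\Pi_*=B\wh\Pi_*^\perp\Pi_*=O_P(\delta^2).
\end{equation}
Now use the exact identity
\[
H=\wh\Pi\wt A-P\Pi=\wh\Pi E+\wh\Pi^\perp E\Pi+\wh\Pi P\Pi^\perp-\wh\Pi^\perp\wt A\Pi .
\]
The last two terms consist of $-B\Pi$ and boundedly many terms with a factor \eqref{eq:small}, so they are $O_P(\delta^2)$. The first two sum to $\Pi E+E\Pi-\Pi E\Pi+O_P(\delta^2)=L+O_P(\delta^2)$.
\end{proof}

\subsection{Proof of part (a)}\label{app:a}
Write $H_w=\sum_lw_lH_l$ and $Q_w=\sum_lw_lQ_l$.

\emph{Step 1: the normal equations.} This step uses only that the fits are external to fold $2$ and that $\norm{H_k^g}_F=o_P(1)$. For flat $X,X'$, the variable $\ip X{X'}_W$ has mean $\ip X{X'}_0$ and variance $O(n^{-2})$. Hence $\wh\Phi=\Phi+o_P(1)$, so $\norm{\wh\Phi^{-1}}=O_P(1)$, and $\ip{G_k}\Delta_W=O_P(1/n)$. By \eqref{eq:var} for fold $2$, $\ip{\wh G_k^g}{A-P}_W=O_P(\eps)$. Substituting $A-\sum_lw_l\wh G_l^h=(A-P)+\Delta-H_w^h$ in \eqref{eq:iv} gives
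\begin{equation}\label{eq:score}
[\wh\Phi(\wh w-w)]_k=O_P(\eps)+\tfrac12\sum_{(g,h)}\bigl\{\ip\Delta{H_k^g}_W-\ip{G_k}{H_w^h}_W-\ip{H_k^g}{H_w^h}_W\bigr\}.
\end{equation}
(This proves Remark~\ref{rem:abstract}. In that setting $W\odot\Delta=0$, so flatness is not needed. Parts (a) and (b) of Assumption~S1 of PR bound $\wh\Phi^{-1}$, and parts (c) and (d) make the last two terms $O_P(\eps)$.)

\emph{Step 2: the linear parts are harmless.} Let $X$ be flat, and let $T$ be any random matrix of bounded rank with $T=O_P(\delta)$. Lemma~\ref{lem:noise}(a) for fold $2$ gives
\begin{equation}\label{eq:drop}
|\ip XT_W-\ip XT|\le C\norm{W\odot X-X}\norm T=O_P(\eps).
\end{equation}
By \eqref{eq:L}, for symmetric $X$ the product $\ip XL$ is a sum of boundedly many terms $2y^\top XEv$, with $y,v$ deterministic and bounded. So Lemma~\ref{lem:noise}(c) and (b) give
\begin{equation}\label{eq:lin}
\ip XL=
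\begin{cases}
O_P(\eps)\norm X_F,&X\text{ deterministic},\\
O_P(n^{-1/2})\norm X_F,&X\text{ external}.
\end{cases}
\end{equation}
The first case and \eqref{eq:drop} show that $\ip\Delta{L_l^g}_W$ and $\ip{G_k}{L_l^g}_W$ are $O_P(\eps)$. The second case shows that
\[
\ip{H_k^g}{H_l^h}_W-\ip{Q_k^g}{Q_l^h}_W
=\ip{W\odot H_l^h}{L_k^g}+\ip{W\odot Q_k^g}{L_l^h}=O_P(n^{-1/2}\delta)=O_P(\eps).
\]
Thus every $H$ in \eqref{eq:score} can be replaced by $Q$:
\begin{equation}\label{eq:scoreQ}
[\wh\Phi(\wh w-w)]_k=O_P(\eps)+\tfrac12\sum_{(g,h)}\bigl\{\ip\Delta{Q_k^g}_W-\ip{G_k}{Q_w^h}_W-\ip{Q_k^g}{Q_w^h}_W\bigr\}.
\end{equation}
Under (C2$'$) the right side is $O_P(\eps)$, which proves \eqref{eq:rate}. By Lemma~\ref{lem:fit}, every product in (C2$'$) that contains the remainder of the degree agent is $O_P(\eps)$. This proves the last sentence of part (a).\qed

\subsection{Proof of part (b)}\label{app:b}
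We need a better bound than $\delta^2$ for the spectral error inside the signal space. It comes from one moment calculation.

\begin{lemma}[Walks]\label{lem:walk}
Let $E_0$ be the off-diagonal part of $E$, and let $y,v$ be deterministic with entries $O(n^{-1/2})$. For fixed $t\ge1$,
\[
y^\top E^tv=\E[y^\top E_0^tv]+O_P(\delta^tn^{-1/2}).
\]
In particular $y^\top E^3v=O_P(\delta^4)$.
\end{lemma}
\begin{proof}
Replacing $E$ by $E_0$ costs $O_P(\delta^{t-1}/n)$. The entries of $E_0$ are independent up to symmetry and centred, with $\E|E_{ij}|^p\le C_p\,\rho\,\delta^{2p}$ for $p\ge1$. Expand $y^\top E_0^tv$ over walks of length $t$. Two walks are uncorrelated unless they share a dyad and together use each of their dyads at least twice. Their union is then connected, with $q\le t$ dyads and at most $q+1$ vertices. So the variance is at most
\[
Cn^{-2}\delta^{4t}\sum_{q\le t}n^{q+1}\rho^q=O(\delta^{2t}/n).
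\]
For $t=3$, only walks on a single dyad have nonzero mean, so the mean is $O(n\rho\,\delta^6)=O(\delta^4)$.
\end{proof}

\begin{lemma}[The signal block]\label{lem:block}
Let $H_I=F_I(\wt A)-F_I(P)$ for a separated $I\subseteq I_*$, and let $H_*=H_{I_*}$. For $j,m\in I_*$, both $u_j^\top H_*u_m$ and $u_j^\top H_Iu_j$ are $O_P(\eps+\delta^4)$.
\end{lemma}
\begin{proof}
Since $H_*=E-B$, the first claim needs only $u_j^\top Bu_m=O_P(\delta^4)$. Use $\lambda_ju_j=(\wt A-E)u_j$, then $\wt AB=B\wt A=B^2$, and then \eqref{eq:bulk}:
\begin{align*}
\lambda_j\lambda_m\,u_j^\top Bu_m&=u_j^\top(B-E)B(B-E)u_m=u_j^\top EBEu_m+O_P(\delta^4)\\
&=u_j^\top E^3u_m-u_j^\top E(\Pi_*E+E\Pi_*+Q_*)Eu_m+O_P(\delta^4).
\end{align*}
The cubic term is $O_P(\delta^4)$ by Lemma~\ref{lem:walk}. The next term is $O_P(\eps\delta^2+\delta^4)=O_P(\delta^4)$, because $\Pi_*E\Pi_*=O_P(\eps)$ and $Q_*=O_P(\delta^2)$.

For the second claim, \eqref{eq:small} gives $u_j^\top H_Iu_j=u_j^\top H_*u_j+O_P(\delta^4)$ if $j\in I$, and $u_j^\top H_Iu_j=O_P(\delta^4)$ otherwise.
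\end{proof}

Put $\eta=\eps+\delta^4+\mu\delta^2$. By part (a) we may assume that a spectral agent is present. The first and third products in \eqref{eq:scoreQ} are $O_P(\eta)$ by Cauchy--Schwarz. In the second, the remainder of the degree agent contributes $O_P(\eps)$. By \eqref{eq:drop} and \eqref{eq:lin}, it remains to show that
\[
\ip{G_k}{H_{\rm sp}}=O_P(\eta),\qquad H_{\rm sp}=\sum_{l\text{ spectral}}w_lH_l .
\]
If $G_k$ is spectral, it is a bounded combination of the $u_ju_j^\top$, and Lemma~\ref{lem:block} applies.

Now let $G_k=xx^\top$ be the degree kernel. Let $I$ run over the cells of the partition of $I_*$ generated by the sets $I_l$. These cells are separated. With $t_I=1-\sum_{l:I\subseteq I_l}w_l$,
\[
H_{\rm sp}=H_*-\sum_It_IH_I,\qquad T:=\sum_It_IF_I(P)=w_kG_k+\Delta .
\]
The vector $x$ is within $O(1/n)$ of the range of $P$, so $\ip{G_k}{H_*}=O_P(\eta)$ by Lemma~\ref{lem:block}. Next, $|t_I|\le\norm T/c\le C(|w_k|+\norm\Delta)$. Also $\norm\Delta_F=O(\mu+1/n)$, because $\Delta$ is flat and of bounded rank. Finally, \eqref{eq:lin} and Lemma~\ref{lem:fit} give $\ip X{H_I}=O_P(\delta^2)\norm X_F$ for deterministic $X$. Together with Lemma~\ref{lem:block} for $\ip T{H_I}$, these bounds yield
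\[
w_k\ip{G_k}{H_I}=\ip T{H_I}-\ip\Delta{H_I}=O_P(\eta),\qquad
\norm\Delta\,\ip{G_k}{H_I}=O_P(\eta).
\]
Hence $t_I\ip{G_k}{H_I}=O_P(\eta)$, and $\norm{\wh w-w}=O_P(\eta)$. The last sentence of part (b) follows from $\eps/\delta^4=(n^2\rho^3)^{1/2}$.\qed

\section{Proofs of the further results}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
In each model the nonzero eigenvalues of $P$ are distinct constants, and $\Phi$ converges to a nonsingular matrix. So (C2)--(C4) hold. Put $e=\1/\sqrt n$.

\emph{(a)} Here $G=P=ee^\top$ and $\eps=o(\sigma^4)$. By \eqref{eq:scoreQ}, \eqref{eq:drop} and \eqref{eq:lin}, it suffices to prove
\begin{equation}\label{eq:goal}
e^\top\wh Ge=1-2\sigma^4+o_P(\sigma^4),\qquad \ip{Q^a}{Q^b}_W=o_P(\sigma^4).
\end{equation}
Let $m_t=e^\top E^te$. For $p\ge2$ we have $\sum_{j\ne i}\E E_{ij}^p=(1+o(1))\sigma^{2p-2}$. A walk of length at most four has nonzero mean only if it stays on one dyad or has the form $ijiki$ or $ijkji$. Since $n^{-1/2}=o(\delta)$, Lemma~\ref{lem:walk} gives
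\[
m_1=o_P(\sigma^4),\qquad (m_2/\sigma^2,\ m_3/\sigma^4,\ m_4/\sigma^4)\to_P(1,1,2).
\]
The top eigenpair of $ee^\top+E$ satisfies $(\wh\lambda-E)\wh u=(e^\top\wh u)e$. So $\wh u$ is parallel to $v=\sum_{t\ge0}\wh\lambda^{-t}E^te$, and $e^\top v=\wh\lambda$. This first gives $\wh\lambda=1+\sigma^2+o_P(\sigma^2)$. Then, with errors $o_P(\sigma^4)$,
\begin{align*}
\wh\lambda&=\textstyle\sum_tm_t\wh\lambda^{-t}=1+(m_2-2\sigma^4)+\sigma^4+2\sigma^4=1+m_2+\sigma^4,\\
\norm v^2&=\textstyle\sum_t(t+1)m_t\wh\lambda^{-t}=1+3(m_2-2\sigma^4)+4\sigma^4+10\sigma^4=1+3m_2+8\sigma^4,\\
\wh\lambda^3&=1+3m_2+6\sigma^4 .
\end{align*}
As $\wh G=\wh\lambda\,vv^\top/\norm v^2$, we have $e^\top\wh Ge=\wh\lambda^3/\norm v^2$. This proves the first half of \eqref{eq:goal}.

The same formula for $\wh G$, with $\wh\lambda/\norm v^2=1-2\sigma^2+o_P(\sigma^2)$, gives
\[
Q=\xi\xi^\top+e\zeta^\top+\zeta e^\top+o_P(\sigma^2),\qquad \xi=Ee,\quad\zeta=E^2e-\sigma^2e .
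\]
Apply this to fold $b$. The matrix $X=W\odot Q^a$ is external to that fold, and $\norm X_F=O_P(\sigma^2)$. Lemma~\ref{lem:noise}(b) gives $\xi^\top X\xi=O_P(\eps\sigma^2)$. It remains to show that $y^\top\zeta=o_P(\sigma^2)\norm y$ for the external vector $y=Xe$.

With $N$ as in the proof of Lemma~\ref{lem:noise}, $\norm{E^2-N^2}=O_P(\eps)$. Each diagonal entry of $N^2$ has mean $(1+o(1))\sigma^2$ and variance $O(\sigma^6)$. Hence $\zeta=Se+o_P(\sigma^2)$, where $S$ is the off-diagonal part of $N^2$. Given the external data, the products $N_{ij}N_{jk}$ over distinct two-edge paths are orthogonal. So $y^\top Se$ has conditional second moment at most $Cn\eps^4\norm y^2=o(\sigma^4)\norm y^2$. This completes \eqref{eq:goal}.

\emph{(b)} The matrices $\wt A^g$ are block diagonal. When $\norm{E^g}<1/8$, their first and second eigenpairs are the top eigenpairs of the first and second block. The estimator then splits into two copies of (a), with $n\rho$ replaced by $n\rho/2$ and $n\rho/4$. Doubling the fits halves the weights, so $\wh w=(\frac12+4\sigma^4,\ \frac12+16\sigma^4)+o_P(\sigma^4)$. Projection onto the simplex subtracts $10\sigma^4+o_P(\sigma^4)$ from each coordinate.

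\emph{(c)} Here $\eps=o(\sigma^2)$. Index the degree agent by $0$ and the spectral agent by $1$. The vector $e$ lies in the span of $u_1,u_2$ and is not an eigenvector of $P$. So $x=\alpha_1u_1+\alpha_2u_2+O(1/n)$ with nonzero constants $\alpha_1,\alpha_2$. The limit of $w_1$ is nonzero: otherwise the limiting normal equations would give both $w_0\alpha_1^2=\lambda_1$ and $w_0(\alpha_1^2+\alpha_2^2)\le\lambda_1$.

By \eqref{eq:drop}--\eqref{eq:scoreQ} and Lemmas~\ref{lem:fit} and~\ref{lem:block},
\[
[\wh\Phi(\wh w-w)]_0=-w_1\alpha_1\alpha_2\sum_{g\in\{a,b\}}u_2^\top\wh G_1^gu_1+o_P(\sigma^2).
\]
Choose the sign of $\wh u_1$ so that $\wh u_1=u_1+O_P(\delta)$. By \eqref{eq:overlap} and $\wh\lambda_1\wh u_1=(P+E)\wh u_1$,
\[
u_2^\top\wh G_1u_1=\frac{\wh u_1^\top u_1}{\wh\lambda_1-\lambda_2}\,u_2^\top E(P+E)\wh u_1
=\frac{u_2^\top E^2u_1}{\lambda_1-\lambda_2}+o_P(\sigma^2).
\]
By Lemma~\ref{lem:walk}, $u_2^\top E^2u_1=\sigma^2u_2^\top\diag(P\1)u_1+o_P(\sigma^2)$. The vector $P\1$ equals $3/4$ on the first block and $1/2$ on the second. The orthogonal vectors $u_1,u_2$ are constant and nonzero on each block. So $u_2^\top\diag(P\1)u_1$ is a nonzero constant. Since $\wh\Phi=\Phi+o_P(1)$, the claim follows.\qed

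\subsection{Proof of Theorem~\ref{thm:sketch}}\label{app:sketch}
Write $P=U\Lambda U^\top$ with $U=(u_j)_{j\in I_*}$. Formula \eqref{eq:sketch} does not depend on the choice of basis $V$. Take $V=\wh\Pi_*U(U^\top\wh\Pi_*U)^{-1}$, where $\wh\Pi_*$ is the signal projector of $\wt A^0$. Then $U^\top V$ is the identity, and $V=U+O_P(\delta)$ because $\wh\Pi_*-\Pi_*=O_P(\delta)$. Moreover $V$ is external to every fold except $0$. Thus
\[
Y=U\Lambda+\Xi,\qquad Y'=U\Lambda+\Xi',\qquad \Xi=E^gV,\quad\Xi'=E^{g'}V .
\]
Split $V=U+(V-U)$ and use Lemma~\ref{lem:noise}(c) for $U$ and Lemma~\ref{lem:noise}(b) for $V-U$. This shows that $y^\top\Xi$, $y^\top\Xi'$ and $V^\top\Xi$ are $O_P(\eps)$ for deterministic bounded $y$. Also $\Xi'^\top\Xi=O_P(\eps)$ by Lemma~\ref{lem:noise}(b), because $\Xi'=O_P(\delta)$ is external to fold $g$. Hence
\[
K=\Lambda+O_P(\eps),\qquad Y'^\top Y=\Lambda^2+O_P(\eps),\qquad M=\Lambda+O_P(\eps).
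\]
The projector $\chi_k(M)$ equals $(2\pi i)^{-1}\oint(z-M)^{-1}dz$, taken over the boundary of the $c/3$-neighbourhood of $\{\lambda_j:j\in I_k\}$. So $\chi_k(M)=\chi_k(\Lambda)+O_P(\eps)$. With $\xi_j,\xi_j'$ the columns of $\Xi,\Xi'$, we obtain
\[
H_k^g=\sym\sum_{j\in I_k}\bigl(\xi_ju_j^\top+u_j\xi_j'^\top+\lambda_j^{-1}\xi_j\xi_j'^\top\bigr)+O_P(\eps).
\]
This matrix has bounded rank and norm $O_P(\delta)$. For $X$ external to both $g$ and $g'$, we have $|\xi_j'^\top X\xi_j|\le\norm{\xi_j'}\norm{X\xi_j}=O_P(\eps)\norm X_F$. Therefore \eqref{eq:lin} holds with the whole error $H_k^g$ in place of $L$, where external now refers to both folds. By Lemma~\ref{lem:fit} the same is true for the degree agent.

The first case of \eqref{eq:lin}, with \eqref{eq:drop}, makes the first two products in \eqref{eq:score} $O_P(\eps)$. The second case, with $X=W\odot H_w^h$, does the same for the third. This proves \eqref{eq:rate}.

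Finally, the bounds above show that the mean row sum of every $H_k^g$, and the trace of every spectral $H_k^g$, is $O_P(\eps)$. If $\tau\ge c$ is the divisor of the kernel, then $\tau=O(1)$ and the rescaled fit has error $H_k^g/\tau+O_P(\eps)$. The same argument applies to it.\qed

\end{document}
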